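# Discretization of control problems with continuous hysteresis operators and nonunique states

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 34C55, 49J45, 49M25.

*Key words and phrases.* Continuous hysteresis operators, implicit Euler scheme, relaxation, error estimates.

**Abstract.** We study the implicit Euler discretization of control problems with a scalar-input hysteresis operator that is only continuous. The convergence theorem of Sprekels and Tiba fails in this generality. We prove convergence, without uniqueness of the state and without convexity, when the other data are sufficiently regular and one optimal relaxed process satisfies a sign condition at the rest times of its input. For convex control-affine problems with Lipschitz dynamics and cost, we bound the error in the optimal value by $O(h+\omega(h))$, where $\omega$ is the modulus of continuity of the operator. This holds if the control can give either sign to the input velocity along all optimal trajectories. Under a relative degree condition, it holds for almost every control bound. The estimate is sharp.

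## 1 Introduction

Hysteresis operators are often continuous in the uniform norm without being Lipschitz continuous. Preisach operators with integrable densities are a standard example; see Visintin [19] and Brokate and Sprekels [5]. A differential equation containing such an operator may have many solutions, and a numerical scheme need not find the one that is optimal for a given cost.

We consider the system

$$z'=f(t,z,y,u)\quad\text{in }[0,T],\qquad z(0)=z_0\in\mathbb R^N, \tag{1.1}$$

$$y=W(v),\qquad v=g(z),\qquad u(t)\in U\subset\mathbb R^m, \tag{1.2}$$

where $W:C[0,T]\to C([0,T];\mathbb R^d)$ is a hysteresis operator, together with the cost

$$J=\int_0^T L(y(t),z(t),u(t))\,dt. \tag{1.3}$$

Sprekels and Tiba [16] proved the existence of optimal controls under continuity and convexity assumptions. Their Theorem 3.3 asserts that limits of optimal solutions of the implicit Euler discretization are optimal. The proof discretizes an optimal control and passes to the limit. This works if that control generates a single state, but otherwise the limit may be the wrong state. In Example 3.7 all hypotheses of [16] hold, $f,g,L$ are analytic, the optimal value is $0$, and every discrete value is at least $1/12$. Related classical phenomena are that Euler polygons can miss solutions (see [13]) and that relaxation can fail for continuous dynamics (Pliś [14]).

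Our aim is to obtain convergence and error bounds while assuming no more than [16] about $W$. We require instead that $f$ be locally Lipschitz in $(t,z)$ and that $v,\dots,v^{(r-1)}$ be $C^{1,1}$ functions of $(t,z)$, for some $r\ge1$. For $r=1$ this only asks that $g\in C^{1,1}$. The case $r=2$ covers oscillators whose position is the input. There are three results.

* **Convergence** (Theorem 3.5). Suppose that, along one optimal relaxed process, the control can give either sign to $v^{(r)}$ whenever $v'=\dots=v^{(r-1)}=0$. Then the unmodified scheme converges. For $r\le2$ it suffices that $0$ be neither the least nor the greatest available value of $v^{(r)}$ at those times. No convexity is needed, so we also obtain a relaxation theorem.
* **An error bound** (Theorem 4.2). Let the problem be convex and control-affine, with $f,L$ locally Lipschitz. If $r=1$ and both signs are available along every optimal trajectory, the optimal values differ by $O(h+\omega(h))$. Here $h$ is the step size and $\omega$ is the modulus of continuity of $W$, which need not satisfy the Osgood condition.
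* **Generic control bounds** (Theorem 4.3). For the same class of problems and any $r$, suppose that the coefficient of $u$ in $v^{(r)}$ never vanishes. With no condition on the optimal trajectories, convergence holds for all but countably many control bounds, and the error bound holds for almost all of them.

Examples show that the sign condition cannot be made non-strict, that the first two results fail without rate independence, and that the error bound cannot be improved.

Optimality conditions for systems with Lipschitz hysteresis were derived by Brokate [3] and by Brokate and Krejčí [4]. The discrete approximations in [6], [8] and the relaxation results in [17] concern sweeping processes and hysteresis described by variational inequalities. For differential inclusions without memory, Euler approximations were analyzed under Lipschitz conditions in [10], and under one-sided Lipschitz conditions in [9], [12]. None of these structures is assumed for $W$ here. Instead, we make the approximate input follow a *reparametrization* of the exact one. By rate independence the output follows the same reparametrization, and $\omega$ is never applied to the unknown in a Gronwall inequality.

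Several ingredients have known origins. Transversality as a substitute for Lipschitz continuity appears in Bressan [2], and normal controllability across an interface in Barles, Briani and Chasseigne [1]. Slowing a trajectory to gain control authority is used in robotics [11]. We also use sliding feedbacks [18], the insertion of correcting arcs as in Soner [15], and the monotonicity argument for generic calmness in Clarke [7].

Section 2 collects existence and compactness properties, Section 3 treats convergence, and Section 4 contains the error estimates. The letters $c,C$ denote positive constants that may change from line to line.

## 2 Existence

The following hypothesis is in force throughout.

**(A)** The set $U$ is nonempty and compact, and $f,g,L,W$ are continuous. The operator $W$ is causal, that is, $W(v)(t)$ depends only on $v|_{[0,t]}$. It is rate independent, that is, $W(v\circ\theta)=W(v)\circ\theta$ for every continuous nondecreasing map $\theta$ of $[0,T]$ onto itself. For some $\alpha>0$,

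$$|f(t,z,y,u)|\le\alpha(1+|z|+|y|),\quad |g(z)|\le\alpha(1+|z|),\quad \|W(v)\|_\infty\le\alpha(1+\|v\|_\infty).$$

We speak of the *convex case* if $U$ is convex, $f$ is affine in $u$, and $L$ is convex in $u$. With $d=1$ this is the setting of [16], except that $L$ is there allowed to be only lower semicontinuous in $u$.

A function given on $[0,b]$, $b\le T$, is extended by its last value before $W$ is applied. We need the following standard form of rate independence.

**Lemma 2.1** *If $\theta:[0,b]\to[0,T]$ is continuous and nondecreasing, with $\theta(0)=0$, then $W(v\circ\theta)=W(v)\circ\theta$ on $[0,b]$.*

**Proof.** For $t\le b$ with $t<T$, extend $\theta|_{[0,t]}$ affinely so that it takes the value $T$ at $T$. Causality and rate independence give the identity at $t$. The case $t=T$ follows by continuity. $\square$

A *relaxed control* is a weak* measurable family $(\mu_t)$ of probability measures on $U$. We write $\varphi(\mu_t)=\int_U\varphi\,d\mu_t$, and use the same convention in the last argument of $f$ and $L$. Convergence of relaxed controls means convergence of $\int_0^t\varphi(\mu_s)\,ds$ for all $t$ and all $\varphi\in C(U)$. This is weak* convergence in $L^1(0,T;C(U))^*$. The relaxed controls form a compact metrizable space in which the ordinary controls $\delta_{u(t)}$ are dense [20, Ch. IV].

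A *relaxed process* is a pair $p=(z,\mu)$ solving (1.1), (1.2) with $\mu_t$ in place of $u(t)$. Its input, output and cost are denoted by $v$, $y$ and $J(p)$. It is *ordinary* if its control is ordinary.

Let $h=T/k$ and $t_i=ih$. A *step process* of level $k$ is an ordinary process whose control has a constant value $u_{i+1}\in U$ on each interval $(t_i,t_{i+1}]$. An *Euler process* of level $k$ consists of such a control and a solution of

$$z_{i+1}=z_i+hf(t_{i+1},z_{i+1},y_{i+1},u_{i+1}),\qquad y_i=y(t_i),\qquad y=W(v). \tag{2.1}$$

Here $v$ and $z$ are the piecewise linear interpolants of the values $g(z_i)$ and $z_i$. Its cost is $J(p)=h\sum_{i=1}^kL(y_i,z_i,u_i)$. By Lemma 2.1 this is the scheme of [16], apart from one surplus step there, which changes the cost by $O(h)$.

Convergence of processes means uniform convergence of the states and weak* convergence of the controls. Let $V$, $\overline V$ and $V_k$ be the infima of $J$ over ordinary processes, relaxed processes and Euler processes of level $k$. The next statement is essentially contained in [16].

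**Proposition 2.2** *There are $k_0$ and $M$ such that the following hold for levels $k\ge k_0$.*

(i) *An Euler or step process given on $[0,t_i]$, $i<k$, can be continued to $[0,t_{i+1}]$ with any prescribed $u_{i+1}\in U$.*

(ii) *Every process satisfies $|z|,|z'|,|v|,|y|\le M$ on its interval of definition.*

(iii) *Every sequence of relaxed processes, and every sequence of Euler processes with levels tending to infinity, has a subsequence converging to a relaxed process. Along it, the inputs and outputs converge uniformly and the costs converge.*

*The values $V_k$ and $\overline V$ are attained. In the convex case $V=\overline V$, and $V$ is attained.*

**Proof.** Put $R(t)=\max_{[0,t]}|z|$. By causality and the growth conditions, $|f|\le C(1+R(t))$ along a relaxed process, and the same holds at the nodes of an Euler process. The continuous and discrete Gronwall inequalities give (ii).

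For (i), consider continuations with $|z-z_i|\le1+R(t_i)$. For these, $|f|\le C(1+R(t_i))$, with $C$ depending only on $\alpha$. If $Ch\le1$, the right-hand side of (2.1), or of the integral form of (1.1), maps this set into itself. The fixed point theorem of Brouwer, or of Schauder, applies.

For (iii), extract a subsequence along which the states and controls converge. The inputs converge uniformly by the continuity of $g$, and the outputs by that of $W$. In particular the outputs are equicontinuous, so nodal values can be replaced by running values with an error $o(1)$. We may therefore pass to the limit in the integral equation and in the cost.

It follows that $\overline V$ is attained. The Euler processes of a fixed level form a nonempty compact set in finite dimensions, so $V_k$ is attained. In the convex case, replacing $\mu_t$ by its barycenter preserves the state and does not increase the cost. $\square$

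## 3 Discretization

Proposition 2.2 gives $\liminf V_k\ge\overline V$. The difficulty is to approximate a *given* process. For an integer $r\ge1$ we introduce the following hypothesis.

**(B$_r$)** On bounded sets, $f$ is Lipschitz in $(t,z)$, uniformly in $(y,u)$. There are functions $g_0=g,g_1,\dots,g_{r-1}$ of $(t,z)$, with locally Lipschitz first derivatives, such that

$$\partial_tg_j+\nabla_z g_j\cdot f(t,z,y,u)=g_{j+1}(t,z)\qquad\text{for }0\le j\le r-2\text{ and all }y,u.$$

Under (B$_r$) we put $F=\partial_tg_{r-1}+\nabla_z g_{r-1}\cdot f$. Along a relaxed process, $v^{(j)}=g_j(t,z)$ for $j<r$, and $v^{(r)}=F(t,z,y,\mu_t)$ a.e. For any process, set

$$F^-(t)=\min_{u\in U}F(t,z(t),y(t),u),\qquad F^+(t)=\max_{u\in U}F(t,z(t),y(t),u).$$

After enlarging $M$, all inputs lie in the compact convex set $\mathcal K$ of $M$-Lipschitz functions bounded by $M$. Define

$$\omega(\delta)=\sup\{\|W(v)-W(\tilde v)\|_\infty:\ v,\tilde v\in\mathcal K,\ \|v-\tilde v\|_\infty\le\delta\}.$$

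Compactness gives $\omega(0+)=0$, and convexity gives $\omega(n\delta)\le n\omega(\delta)$ for $n\in\mathbb N$. If $v,\tilde v\in\mathcal K$ and the map $\theta$ in Lemma 2.1 is $1$-Lipschitz, then

$$|W(\tilde v)(t)-W(v)(\theta(t))|\le\omega\Big(\max_{[0,t]}|\tilde v-v\circ\theta|\Big). \tag{3.1}$$

Taking $\tilde v=v$ and $\theta=\min(\cdot,s)$, we see that all outputs satisfy

$$|y(t)-y(s)|\le\omega(M|t-s|). \tag{3.2}$$

Let $p$ be a relaxed process and $a\in[0,T)$. We call $a$ a *rest time* if $v^{(j)}(a)=0$ for $1\le j\le r-1$. For $r=1$, every time is a rest time. A *critical time* is a rest time at which neither of the following conditions holds:

$$F^-(a)<0<F^+(a), \tag{3.3}$$

$$r\le2\quad\text{and}\quad 0\notin[F^-(a),F^+(a)]. \tag{3.4}$$

If no hypothesis (B$_r$) is assumed, all times are counted as critical.

We call $a$ a *branching time* if some relaxed process with the same control coincides with $p$ on $[0,a]$ but on no longer interval $[0,b]$. The process $p$ is **regular** if no time is both critical and branching. Thus $p$ is regular if its control generates a unique state. It is also regular if it has no critical time, however often it branches.

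We shall show that every regular process can be approximated. Only one property of the scheme is needed. Call a set $\mathcal E$ of relaxed processes *complete* if it is nonempty and compact and has the following continuation property: for every $p\in\mathcal E$, every $a<T$ and every relaxed control $\nu$, some element of $\mathcal E$ coincides with $p$ on $[0,a]$ and has control $\nu$ on $[a,T]$.

**Lemma 3.1** *Let $\mathcal N\subset\mathbb N$ be infinite. The limits of sequences of Euler processes whose levels lie in $\mathcal N$ and tend to infinity form a complete set. The same holds for step processes.*

**Proof.** The set is closed by a diagonal argument, and it is nonempty and compact by Proposition 2.2(iii). Let $p_k\to p$, and let $a,\nu$ be given. Every ordinary control is the $L^1$ limit, as $k\to\infty$, of $U$-valued step controls of level $k$. By density there are therefore step controls $w_k$ of level $k$ converging to $\nu$. Keep $p_k$ up to the first node $t_i\ge a$, continue it with $w_k$ by Proposition 2.2(i), and take a cluster point. $\square$

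**Lemma 3.2** *Let $\mathcal E$ be complete, $p\in\mathcal E$ and $a<T$. Let $\kappa(t,\zeta)$ be probability measures on $U$, measurable in $t\in[a,T]$ and weak\* continuous in $\zeta\in\mathbb R^N$. Then some $\tilde p\in\mathcal E$ coincides with $p$ on $[0,a]$ and satisfies $\tilde\mu_t=\kappa(t,\tilde z(t))$ a.e. on $[a,T]$.*

**Proof.** Divide $[a,T]$ into $n$ equal parts. At each division point $s$ in turn, continue the current process with the control $\kappa(\cdot,z(s))$. This produces $p_n\in\mathcal E$. A subsequence converges to some $\tilde p\in\mathcal E$, and its controls converge for a.e. $t\ge a$ to $\kappa(t,\tilde z(t))$. Dominated convergence identifies $\tilde\mu$. $\square$

In the next two lemmas (B$_r$) holds, $\mathcal E$ is complete, and $p$ is a relaxed process that coincides on $[0,a]$, $a<T$, with an element of $\mathcal E$. In the proofs we measure time from $a$. Thus $a=0$, and all time changes are understood to be the identity on the common past.

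**Lemma 3.3** *If $a$ is not a rest time, or is a rest time satisfying* (3.4), *then $p$ coincides with an element of $\mathcal E$ on $[0,a+\tau]$ for some $\tau>0$.*

**Proof.** In the first case let $j\ge1$ be the least index with $v^{(j)}(0)\ne0$, so that $j<r$. In the second case let $j=r\le2$. Replacing $g$ by $-g$ and $W$ by $W(-\,\cdot)$ if necessary, we may assume that $v^{(j)}(0)>0$, respectively $F^-(0)>0$.

The states and outputs of relaxed processes are equicontinuous. Hence there is $\tau_1>0$, less than half the remaining time, such that every relaxed process $\tilde p$ with the same past as $p$ satisfies $c\le\tilde v^{(j)}\le C$ a.e. on $[0,\tau_1]$. Consequently

$$ct^{j-1}\le\tilde v'(t)\le Ct^{j-1},\qquad ct^j\le\tilde v(t)-v(0)\le Ct^j. \tag{3.5}$$

This applies also to $p$. Let $\Theta$ be the inverse of $v|_{[0,\tau_1]}$, extended continuously by constants to $\mathbb R$, and put $\theta=\Theta\circ\tilde v$. By (3.5) there is $\tau\in(0,\tau_1]$, independent of $\tilde p$, such that $\tilde v=v\circ\theta$ on $[0,\tau]$. There $\theta(t)$ is comparable to $t$, the map $\theta$ is bi-Lipschitz, and

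$$c\le\theta'=\frac{\tilde v'}{v'\circ\theta}\le C,\qquad \tilde y=y\circ\theta. \tag{3.6}$$

The last identity is Lemma 2.1.

For $s\in[0,\tau_1]$ and large $n$, put $\nu^n_s=n\int_s^{s+1/n}\mu_t\,dt$. Lebesgue's differentiation theorem, applied to a countable dense subset of $C(U)$, shows that $\nu_s^n\to\mu_s$ for a.e. $s$. Therefore the uniformly bounded functions

$$\chi_n(s)=\big|(f,F)(s,z(s),y(s),\nu^n_s)-(f,F)(s,z(s),y(s),\mu_s)\big|$$

satisfy $\delta_n:=\|\chi_n\|_{L^2(0,\tau_1)}\to0$.

Apply Lemma 3.2 with $\kappa(t,\zeta)=\nu^n_{\Theta(g(\zeta))}$. We obtain $\tilde p\in\mathcal E$, depending on $n$, with $\tilde\mu_t=\nu^n_{\theta(t)}$. Put

$$e(t)=\max_{0\le s\le t}\big(|s-\theta(s)|+|\tilde z(s)-z(\theta(s))|\big).$$

Since $\tilde y=y\circ\theta$, Lipschitz continuity in $(t,z)$ gives

$$|\tilde z'-z'\circ\theta|+|\tilde v^{(r)}-v^{(r)}\circ\theta|\le C(e+\chi_n\circ\theta)\quad\text{a.e. on }[0,\tau]. \tag{3.7}$$

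We claim that

$$|\theta'(t)-1|\le C\big(e(t)+\chi_n(\theta(t))+t^{-1/2}\delta_n\big)\quad\text{a.e. on }[0,\tau]. \tag{3.8}$$

*Case $j=r=1$.* This follows at once from (3.5)–(3.7).

*Case $j=r=2$.* The function $(\tilde v')^2-(v'\circ\theta)^2$ vanishes at $0$ and has derivative $2\tilde v'(\tilde v''-v''\circ\theta)$. By (3.7) and the Cauchy–Schwarz inequality, its modulus at $t$ is at most $C(t^2e(t)+t^{3/2}\delta_n)$. Divide by $v'(\theta(t))^2\ge ct^2$ and use $|\theta'-1|\le|(\theta')^2-1|$.

*Case $j<r$.* On $[0,t]$ we have $|\tilde z-z|\le Ce(t)$, and hence $|\tilde v^{(j)}-v^{(j)}|\le Ce(t)$. It follows that

$$|\tilde v'(t)-v'(t)|\le Ct^{j-1}e(t),\qquad |v(\theta(t))-v(t)|=|\tilde v(t)-v(t)|\le Ct^je(t).$$

By (3.5), the second bound gives $|\theta(t)-t|\le Cte(t)$. Between $t$ and $\theta(t)$ we have $|v''|\le Ct^{j-2}$; for $j=1$ this holds because $r\ge2$ and $v''$ is bounded. Thus $|\tilde v'(t)-v'(\theta(t))|\le Ct^{j-1}e(t)$, and division by $v'(\theta(t))$ proves (3.8).

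Now $(\tilde z-z\circ\theta)'=\tilde z'-z'\circ\theta+(1-\theta')\,z'\circ\theta$. So (3.7) and (3.8) yield $e(t)\le C\int_0^te+C\delta_n$, and therefore

$$e(\tau)+\|\theta'-1\|_{L^1(0,\tau)}\le C\delta_n\to0.$$

Hence $\tilde z\to z$ uniformly on $[0,\tau]$. Moreover, for $\varphi\in C(U)$ and $t\le\tau$,

$$\int_0^t\varphi(\tilde\mu_s)\,ds=\int_0^{\theta(t)}\varphi(\nu^n_s)\,ds+o(1)\longrightarrow\int_0^t\varphi(\mu_s)\,ds.$$

Any cluster point of the processes $\tilde p$ is the required element of $\mathcal E$. $\square$

After a rest time the input may reverse its direction infinitely often. We then slow the process down and spend the control effort saved on tracking the input.

**Lemma 3.4** *The conclusion of Lemma 3.3 also holds at a rest time satisfying* (3.3).

**Proof.** By (3.3) and equicontinuity there are $u^\pm\in U$, $c_0>0$ and $\tau_1\in(0,1]$ such that

$$\pm F(t,\tilde z(t),\tilde y(t),u^\pm)\ge c_0\quad\text{on }[0,\tau_1] \tag{3.9}$$

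for every relaxed process $\tilde p$ with the same past as $p$. The number $\tau\in(0,\tau_1]$ will be fixed below.

For $\lambda\in(0,1)$, put $q=(1-\lambda)^{1/r}$ and $\theta(t)=qt$. Note that $0<1-q\le\lambda$. Choose $\eta>0$ so small that, within $|z|,|y|\le M$, changing $y$ by at most $\omega(2\eta)$ changes $f$ and $F$ by at most $\lambda\tau$. Let $\beta:\mathbb R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,-\eta]$ and to $1$ on $[\eta,\infty)$. Define

$$S(t,\zeta)=g_{r-1}(t,\zeta)-q^{r-1}v^{(r-1)}(qt),\qquad \pi(t,\zeta)=\beta(S)\,\delta_{u^-}+(1-\beta(S))\,\delta_{u^+}.$$

Let $\tilde p\in\mathcal E$ be given by Lemma 3.2 with $\kappa(t,\zeta)=(1-\lambda)\mu_{qt}+\lambda\pi(t,\zeta)$, and put

$$\sigma(t)=S(t,\tilde z(t))=(\tilde v-v\circ\theta)^{(r-1)}(t).$$

Because $0$ is a rest time, $\tilde v-v\circ\theta$ and its derivatives up to order $r-1$ vanish at $0$.

Let $t^*\in(0,\tau]$ be maximal with $|\sigma|\le2\eta$ on $[0,t^*]$. On this interval $|\tilde v-v\circ\theta|\le2\eta$, so $|\tilde y-y\circ\theta|\le\omega(2\eta)$ by (3.1). The function $e(t)=(1-q)t+|\tilde z(t)-z(qt)|$ therefore satisfies $e'\le C(e+\lambda)$ and $e(0)=0$. Hence

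$$e\le C\lambda\tau\quad\text{on }[0,t^*]. \tag{3.10}$$

Since $q^r=1-\lambda$,

$$\sigma'=(1-\lambda)\big[F(t,\tilde z,\tilde y,\mu_{qt})-F(qt,z(qt),y(qt),\mu_{qt})\big]+\lambda F(t,\tilde z,\tilde y,\pi(t,\tilde z)).$$

By (3.10) and the choice of $\eta$, the bracket has modulus at most $C_0\lambda\tau$, where $C_0$ is independent of $\tau,\lambda,\eta$. Fix $\tau$ with $C_0\tau\le c_0$. Then (3.9) gives $\sigma\sigma'\le0$ at almost all points of $[0,t^*]$ where $|\sigma|\ge\eta$. Thus $|\sigma|\le\eta$ on $[0,t^*]$, and so $t^*=\tau$.

Now let $\lambda\to0$. By (3.10), $\tilde z\to z$ uniformly on $[0,\tau]$. Also $\int_0^t\varphi(\tilde\mu_s)\,ds=\int_0^{qt}\varphi(\mu_s)\,ds+O(\lambda)$ for $\varphi\in C(U)$. Any cluster point is the required element of $\mathcal E$. $\square$

We arrive at the convergence theorem.

**Theorem 3.5** *Assume* (A).

(i) *Every regular relaxed process is the limit of Euler processes $p_k$ of level $k$, as $k\to\infty$, and likewise of step processes.*

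(ii) *Suppose that some optimal relaxed process is regular. This holds in particular if* (B$_r$) *is satisfied and that process has no critical time. Then*

$$\lim_{k\to\infty}V_k=V=\overline V,$$

*and every cluster point of optimal Euler processes is an optimal relaxed process.*

(iii) *In the convex case, under the hypothesis of* (ii), *every sequence of discrete optimal triplets with $k\to\infty$ has a subsequence converging to an optimal triplet $[u,z,y]$ of* (1.1)–(1.3). *The controls converge weakly\* in $L^\infty$, and the states and outputs converge uniformly.*

**Proof.** Let $p=(z,\mu)$ be regular and let $\mathcal E$ be complete. By compactness there is a largest $a\in[0,T]$ such that an element of $\mathcal E$ coincides with $p$ on $[0,a]$. Suppose that $a<T$. If $a$ is not a branching time, continuing this element with the control $\mu$ gives an element that coincides with $p$ beyond $a$. If $a$ is a branching time, it is not critical, and Lemma 3.3 or Lemma 3.4 gives such an element. Both alternatives contradict maximality. Hence $p\in\mathcal E$.

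By Lemma 3.1, the distance from $p$ to the set of Euler processes of level $k$ has lower limit zero along every infinite set of levels. It therefore tends to zero. The same applies to step processes, which proves (i).

Applying (i) to a regular optimal process gives $\limsup V_k\le\overline V$ and $V\le\overline V$. Together with Proposition 2.2(iii), this proves (ii). Taking barycenters proves (iii). $\square$

The hypothesis can often be checked without knowing the optimal processes.

**Corollary 3.6** *Assume* (A) *and* (B$_r$). *Suppose that $F(t,z,y,\cdot)$ takes both signs on $U$ whenever $g_1(t,z)=\dots=g_{r-1}(t,z)=0$ and $y$ is a value of an output of $W$. Then every relaxed process is a limit of Euler processes and of ordinary processes, and Theorem 3.5*(ii) *applies to every continuous $L$.*

**Proof.** No process has a critical time. $\square$

**Remark.** Consider $x^{(r)}=\Phi(t,x,\dots,x^{(r-1)})+W(x)+u$, with $\Phi$ Lipschitz and $W$ any bounded continuous hysteresis operator. The corollary applies as soon as $U$ contains two points $\pm\rho$ with $\rho>\sup|\Phi(t,x,0,\dots,0)|+\sup|W|$.

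The next example shows that (3.3) cannot be weakened to $F^-\le0\le F^+$. It also disproves [16, Theorem 3.3] as stated.

**Example 3.7** Let $\psi$ be bounded, continuous and nondecreasing, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Assume that $G(s)=\int_0^s d\zeta/\psi(\zeta)$ is finite for $s>0$. Take $T=1$, $z=(x,\xi)$, $z_0=0$, $U=[-\rho,\rho]$, $L=y^2$, and

$$x'=1,\qquad \xi'=\sin x+y+u+1,\qquad g(z)=\xi+\cos x-1,\qquad W(v)(t)=\psi\big(\max_{[0,t]}v\big).$$

Then (B$_1$) holds with $F=y+u+1$.

Let $\rho=1$. The process with $u=-1$ and $v=y=0$ shows that $V=0$. Along it $F^-=0$. Every Euler process satisfies

$$v_{i+1}-v_i=h(y_{i+1}+u_{i+1}+1)+\int_{t_i}^{t_{i+1}}(\sin t_{i+1}-\sin s)\,ds>hy_{i+1}\ge0,$$

where $v_i=v(t_i)$. Its input is thus increasing, so $y_{i+1}=\psi(v_{i+1})$ and

$$G(v_{i+1})-G(v_i)\ge\frac{v_{i+1}-v_i}{\psi(v_{i+1})}>h.$$

Hence $v_i\ge G^{-1}(t_i)$, and

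$$V_k\ge\int_0^1\psi(G^{-1}(t))^2\,dt>0.$$

For $\psi(s)=\min(1,\sqrt{s_+})$ the integral equals $1/12$. Since $L$ depends only on $y$, no limit of discrete optimal triplets is optimal.

For $\rho<1$, condition (3.4) holds along every process. For $\rho>1$, the optimal process above still branches at every time, but it satisfies (3.3). So the scheme converges for every $\rho>0$ except $\rho=1$.

**Remark.** Rate independence is essential. Take $\rho=1$, replace $g$ by $g-x$, and replace $W$ by $v\mapsto W(v+\mathrm{id})$. The new operator is causal, continuous and bounded, and neither the continuous problem nor the scheme (2.1) changes. Now $F=y+u$ takes both signs along every optimal process, yet convergence fails.

## 4 Approximation

For the error estimates we assume (A), (B$_r$) and

**(C)** The set $U$ is convex. The functions $f,L$ are defined for all $u\in\mathbb R^m$ and are locally Lipschitz in all variables. Moreover $f$ is affine and $L$ is convex in $u$.

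The operator $W$ is still only continuous. We put

$$\varepsilon=h+\omega(h).$$

Let $p$ be an ordinary process or an Euler process of level $k$. Denote its nodal values by $z_i,v_i,y_i$ and the mean of its control on $(t_i,t_{i+1}]$ by $u_{i+1}\in U$. Put $\gamma^j_i=g_j(t_i,z_i)$. Then, uniformly in $p$ and $i$,

$$z_{i+1}-z_i=hf(t_i,z_i,y_i,u_{i+1})+O(h\varepsilon), \tag{4.1}$$

$$\gamma^{r-1}_{i+1}-\gamma^{r-1}_i=hF(t_i,z_i,y_i,u_{i+1})+O(h\varepsilon), \tag{4.2}$$

$$\gamma^j_{i+1}-\gamma^j_i=h\gamma_i^{j+1}+O(h^2),\qquad 0\le j\le r-2. \tag{4.3}$$

For an ordinary process these follow by integration, using (3.2) and the affine dependence on $u$. For an Euler process they follow from (2.1), (3.2) and Taylor expansion of $g_j$ at $(t_{i+1},z_{i+1})$. By Jensen's inequality,

$$J(p)\ge h\sum_{i=0}^{k-1}L(y_i,z_i,u_{i+1})-C\varepsilon. \tag{4.4}$$

For Euler and step processes, $J(p)$ equals the sum in (4.4) up to $O(\varepsilon)$.

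**Lemma 4.1** *Let $r=1$ and $c_0>0$. There are $C$ and $k_1$ with the following property. Let $k\ge k_1$, and let $p$ be an ordinary process or an Euler process of level $k$ such that*

$$F^-(t_i)\le-c_0,\qquad F^+(t_i)\ge c_0\qquad\text{for all }i. \tag{4.5}$$

*Then there is an Euler process $\hat p$ of level $k$ with*

$$\|\hat z-z\|_\infty\le C\varepsilon,\qquad J(\hat p)\le J(p)+C\varepsilon,$$

*and there is also a step process of level $k$ with these properties.*

**Proof.** We construct $\hat p$, of either kind, by Proposition 2.2(i), together with indices $j_i\le i$. Let $j_0=0$ and $\sigma_i=\hat v_i-v_{j_i}$. There are two types of step.

* *Copying.* If $|\sigma_i|\le Mh$, put $\hat u_{i+1}=u_{j_i+1}$ and $j_{i+1}=j_i+1$.
* *Waiting.* Otherwise put $j_{i+1}=j_i$, and choose $\hat u_{i+1}\in U$ with $\operatorname{sign}(\sigma_i)\,F(t_{j_i},z_{j_i},y_{j_i},\hat u_{i+1})\le-c_0$.

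Then $n_i=i-j_i$ counts the waiting steps. Put $e_i=hn_i+|\hat z_i-z_{j_i}|$.

We show by induction that $|\sigma_i|\le3Mh$. We have $\sigma_0=0$. Suppose that the bound holds up to some $i<k$. Let $\theta$ be piecewise linear with $\theta(t_l)=t_{j_l}$. It is nondecreasing and $1$-Lipschitz, and $|\hat v-v\circ\theta|\le5Mh$ on $[0,t_i]$. By (3.1),

$$|\hat y_l-y_{j_l}|\le\omega(5Mh)\le C\varepsilon,\qquad l\le i.$$

This bound does not involve $e_l$. With (4.1) and (4.2) it gives, for $l\le i$,

$$(\hat z_{l+1}-\hat z_l,\ \hat v_{l+1}-\hat v_l)=h\,(f,F)(t_{j_l},z_{j_l},y_{j_l},\hat u_{l+1})+O(h(\varepsilon+e_l)).$$

In a waiting step $\sigma$ does not change sign, since $|\hat v_{l+1}-\hat v_l|\le Mh<|\sigma_l|$. For both types of step we therefore have

$$|\sigma_{l+1}|\le|\sigma_l|-c_0h(n_{l+1}-n_l)+C_1h(\varepsilon+e_l), \tag{4.6}$$

$$|\hat z_{l+1}-z_{j_{l+1}}|\le|\hat z_l-z_{j_l}|+Mh(n_{l+1}-n_l)+C_1h(\varepsilon+e_l). \tag{4.7}$$

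Summing (4.6) gives $c_0hn_l\le C_1h\sum_{s<l}(\varepsilon+e_s)$ for $l\le i+1$. Summing (4.7) then gives $e_l\le Ch\sum_{s<l}(\varepsilon+e_s)$. By the discrete Gronwall inequality,

$$e_l\le C_2\varepsilon,\qquad l\le i+1, \tag{4.8}$$

with $C_2$ independent of $i$ and $k$.

Choose $k_1$ so that $C_1(1+C_2)\varepsilon\le c_0$ for $k\ge k_1$. Then a waiting step does not increase $|\sigma|$, by (4.6). After a copying step, $|\sigma_{i+1}|\le Mh+2Mh$. This completes the induction, and (4.8) holds for all $l\le k$.

The estimate for $\hat z-z$ follows because both functions are Lipschitz. The copying steps reproduce the first $k-n_k$ terms of the sum in (4.4), each up to $O(h\varepsilon)$. The remaining terms and the waiting steps contribute $O(hn_k)=O(\varepsilon)$. This gives the cost estimate. $\square$

**Theorem 4.2** *Assume* (A), (B$_1$) *and* (C). *If $F^-(t)<0<F^+(t)$ on $[0,T]$ along every optimal process, then for all large $k$*

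$$|V_k-V|\le C\,(h+\omega(h)).$$

**Proof.** Lemma 4.1, applied to an optimal ordinary process, gives $V_k\le V+C\varepsilon$.

Next, there is $c_0>0$ such that all optimal Euler processes of large level satisfy (4.5). Otherwise Proposition 2.2(iii) would give a cluster point with $F^-(t)\ge0$ or $F^+(t)\le0$ at some $t$. This cluster point is optimal by Theorem 3.5, contrary to the hypothesis. So Lemma 4.1 applies to an optimal Euler process and yields a step process of cost at most $V_k+C\varepsilon$. Hence $V\le V_k+C\varepsilon$. $\square$

We now allow any $r$ and drop all conditions on the optimal processes. Let $B$ be a compact convex neighborhood of $0$ in $\mathbb R^m$, and put $U_\rho=U+\rho B$. The choice $U=\{0\}$ gives the usual bounds $u\in\rho B$. Write $V(\rho)$ and $V_k(\rho)$ for the values with control set $U_\rho$. Fix $\rho_1>0$, and let $M$, $\omega$ and $\varepsilon$ refer to the control set $U_{\rho_1+1}$.

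**Theorem 4.3** *Let $U$ be convex, and assume* (A), (B$_r$) *and* (C) *for the control set $U_{\rho_1+1}$. Write $F=F_1(t,z,y)+F_2(t,z,y)\cdot u$, and suppose that $F_2$ never vanishes. Then there is $C$ such that, for all large $k$,*

$$V(\rho+C\varepsilon)-C\varepsilon\ \le\ V_k(\rho)\ \le\ V(\rho-C\varepsilon)+C\varepsilon,\qquad C\varepsilon\le\rho\le\rho_1. \tag{4.9}$$

*Consequently:*

(i) *For all but countably many $\rho\in(0,\rho_1)$, we have $V_k(\rho)\to V(\rho)$, and all cluster points of discrete optimal triplets are optimal.*

(ii) *For almost every $\rho\in(0,\rho_1)$, we have $|V_k(\rho)-V(\rho)|\le C_\rho\,(h+\omega(h))$ for all large $k$.*

**Proof.** Let $p$ be an ordinary process or an Euler process of level $k$, with control in $U_\rho$ and $0\le\rho\le\rho_1$. We construct an Euler or step process $\hat p$. Put

$$\sigma_i=\hat\gamma^{r-1}_i-\gamma^{r-1}_i,\qquad e_i=|\hat z_i-z_i|,\qquad b_i=\frac{F_2(t_i,z_i,y_i)}{|F_2(t_i,z_i,y_i)|^2},$$

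and use the controls

$$\hat u_{i+1}=u_{i+1}-K(\varepsilon+e_i)\operatorname{sign}(\sigma_i)\,b_i.$$

The vectors $b_i$ are uniformly bounded, and $K$ will be fixed below. Choose $M_1$ so that $|\sigma_{i+1}-\sigma_i|\le M_1h$ whenever all controls lie in $U_{\rho_1+1}$.

Suppose inductively that $\hat u_1,\dots,\hat u_i\in U_{\rho_1+1}$ and that $|\sigma_l|\le M_1h$ for $l\le i$. Summing (4.3) successively for $j=r-2,\dots,0$ gives $|\hat v_l-v_l|\le Ch$ for $l\le i$. Hence $|\hat y_l-y_l|\le C\varepsilon$ by (3.1). These constants do not depend on $K$. By (4.1),

$$e_{l+1}\le e_l+C(1+K)h(\varepsilon+e_l),\qquad l<i,$$

so $e_i\le C_K\varepsilon$. If $i<k$, it follows that $\hat u_{i+1}\in U_{\rho+C'_K\varepsilon}$, which is contained in $U_{\rho_1+1}$ for large $k$. Then (4.2) gives

$$\big|\sigma_{i+1}-\sigma_i+Kh(\varepsilon+e_i)\operatorname{sign}(\sigma_i)\big|\le C_3h(\varepsilon+e_i),$$

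with $C_3$ independent of $K$. Fix $K>C_3$. If $\sigma_i\neq0$, the increment $\sigma_{i+1}-\sigma_i$ has the sign opposite to that of $\sigma_i$. In all cases its modulus is at most $M_1h$. Hence $|\sigma_{i+1}|\le M_1h$, and the induction is complete.

The process $\hat p$ has controls in $U_{\rho+C\varepsilon}$. Its nodal states, outputs and controls differ from $z_i,y_i,u_{i+1}$ by $O(\varepsilon)$, so $J(\hat p)\le J(p)+C\varepsilon$ by (4.4). Taking $p$ optimal, we obtain

$$V_k(\rho+C\varepsilon)\le V(\rho)+C\varepsilon,\qquad V(\rho+C\varepsilon)\le V_k(\rho)+C\varepsilon.$$

These inequalities give (4.9).

The function $V(\cdot)$ is finite and nonincreasing. It is therefore continuous outside a countable set and differentiable almost everywhere. At points of continuity, (4.9) and Proposition 2.2 give (i). At points of differentiability, (4.9) gives (ii). $\square$

**Remark.** Example 3.7 satisfies the hypotheses of Theorem 4.3, so the exceptional set in (i) can be nonempty. For $r\ge2$ and a prescribed control set, Theorem 3.5 gives convergence, but we claim no rate beyond (4.9). We have not settled whether the restriction $r\le2$ in (3.4) is needed.

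We conclude by showing that the order in Theorems 4.2 and 4.3(ii) is optimal.

**Example 4.4** Let $\psi$ be continuous with $0\le\psi\le A$, and put $\Psi(s)=\int_0^s\psi$. Take $T=1$, $\rho\ge1$, and

$$z'=u\in[-\rho,\rho],\qquad z_0=0,\qquad g(z)=z,\qquad W(v)=\psi\circ v,\qquad L=y+2A|1-u|.$$

The hypotheses of both theorems hold. For every control,

$$\int_0^1\psi(z)\,dt=\Psi(z(1))+\int_0^1\psi(z)(1-u)\,dt\ge\Psi(1)-2A\int_0^1|1-u|\,dt.$$

Thus $u=1$ is optimal and $V=\Psi(1)$. The same control gives $V_k\le h\sum_{i=1}^k\psi(ih)$. For the Lipschitz function $\psi(s)=\min(1,(1-s)_+)$ we obtain $V-V_k\ge h/2$.

Now let $\omega_0$ be any concave modulus of continuity with $\omega_0(\delta)/\delta\to\infty$ as $\delta\to0$. Choose increasing powers of two $k_n$ such that the numbers $a_n=\omega_0(1/k_n)$ satisfy $a_{n+1}\le a_n/2$ and $k_{n+1}a_{n+1}\ge2k_na_n$. Put

$$\psi(s)=\sum_{n\ge1}a_n(1-\cos2\pi k_ns).$$

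For $|s-s'|\le\delta$, these conditions and the concavity of $\omega_0$ give

$$|\psi(s)-\psi(s')|\le2\pi\delta\sum_{k_n\le1/\delta}k_na_n+2\sum_{k_n>1/\delta}a_n\le(4\pi+4)\,\omega_0(\delta).$$

So $\omega\le C\omega_0$. On the other hand $V=\sum_la_l$, while $V_{k_n}\le\sum_{l<n}a_l$. Hence, for every $\rho\ge1$,

$$V-V_k\ge\omega_0(h)\qquad\text{for }k=k_1,k_2,\dots$$
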